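# The Critical Lipschitz Constant of Model-Free Control for a Family of Non-Affine Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—Model-free adaptive control (MFAC) assumes that an unknown plant is Lipschitz and that its input gain keeps its sign. This note asks when that information is enough for any deterministic controller. It treats first-order non-affine plants, scalar or multivariable with triangular coupling. Each channel has Lipschitz constant $L$ in its own output and an unknown, nonconstant input gain in $[1,\kappa]$. An explicit number $L_*(\kappa)$ is found with three properties. i) For every $\kappa>1$, no controller stabilizes the family if $L\ge L_*(\kappa)$. ii) For every $\kappa$ above a large absolute constant and every $L<L_*(\kappa)$, one controller keeps all signals bounded. Without disturbances it also tracks asymptotically every reference with a known bound. iii) $L_*(\kappa)=1+(4/\kappa)^{1/3}+O(\kappa^{-2/3})$ as $\kappa\to\infty$, and $L_*(\kappa)$ tends to the Xie–Guo constant $3/2+\sqrt2$ as $\kappa\to1$.

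## I. INTRODUCTION

MFAC replaces an unknown plant by an equivalent dynamic linearization model (EDLM) and estimates its pseudo Jacobian matrix (PJM) from input and output data [2], [3]. Zhang [1] proposed a multivariable version in which the input block of the PJM is nonsingular with fixed signs, without being diagonally dominant. Boundedness and convergence are asserted there for a large control weight. No condition linking the Lipschitz constant to the size of the gain is displayed. The underlying contraction argument was later questioned in [4]. The more basic question is under what condition such assumptions permit control at all.

For a known input gain the answer is classical. Xie and Guo [5] showed that the plants $y(i+1)=f(y(i))+u(i)+v(i)$, with $f$ unknown and $L$-Lipschitz, can be stabilized by one controller exactly when $L<3/2+\sqrt2$. Zhang and Guo [6] gave an impossibility bound for higher orders. Liu [7] characterized the vector threshold by a game and found its asymptotics in the dimension. In these works the input enters additively with a known coefficient. An unknown constant gain is treated for parametric plants in [8], and non-affine plants are treated in continuous time in [9]. To my knowledge, no critical value was known in the setting of MFAC, where the gain is itself an unknown function of the input and the output.

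This note makes three contributions.

1) It gives an impossibility bound $L_*(\kappa)$ for every gain ratio $\kappa>1$. Above the bound, the destabilizing plant can be smooth, free of disturbances and decoupled.
2) It constructs a controller that works for every $L<L_*(\kappa)$ when $\kappa$ exceeds a large absolute constant. In that range the bound is the exact critical value.
3) It follows that the margin beyond $L=1$ decays as the inverse cube root of the gain ratio, with leading constant $4^{1/3}$.

Following the range of past outputs, extending the plant with extreme slopes and predicting from nearby data are ideas from [5]. With an uncertain gain, every correction creates uncertainty of its own. The main new tool is an identity, Lemma 1, that accounts for this exactly.

Section II introduces the plants and states the impossibility theorem. Section III gives the controller and its stability theorem. Section IV gives numerical values and Section V concludes. Appendices A and B contain the proofs.

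## II. A FAMILY OF NON-AFFINE SYSTEMS AND ITS LIMIT

Consider
$$\boldsymbol y(i+1)=\boldsymbol C(\boldsymbol y(i),\boldsymbol u(i))+\boldsymbol v(i),\qquad \boldsymbol y,\boldsymbol u\in\mathbb R^m,\qquad |v_j(i)|\le\omega. \tag{1}$$

*Assumption 1:* The $j$th component of $\boldsymbol C$ has the form $C_j(y_j,u_j,\xi_j)$, where $\xi_j=(y_1,\dots,y_{j-1},u_1,\dots,u_{j-1})$. This is no restriction when $m=1$.

*Assumption 2:* $|C_j(y,u,\xi)-C_j(y',u,\xi')|\le L|y-y'|+a\|\xi-\xi'\|$.

*Assumption 3:* $u-u'\le C_j(y,u,\xi)-C_j(y,u',\xi)\le\kappa(u-u')$ for $u\ge u'$.

A gain of known sign with magnitude in $[b_1,b_2]$ reduces to Assumption 3, with $\kappa=b_2/b_1$, by rescaling the input. A *controller* is any deterministic causal rule. It may use $L,\kappa,a,\omega$ and the next reference value, but not $\boldsymbol C$.

*Remark 1:* For $\omega=0$, changing one variable at a time gives the full-form EDLM
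$$\Delta\boldsymbol y(i+1)=\boldsymbol\Phi_1(i)\Delta\boldsymbol y(i)+\boldsymbol\Phi_2(i)\Delta\boldsymbol u(i).$$
Here $\boldsymbol\Phi_2$ is triangular with diagonal entries in $[1,\kappa]$, and it need not be diagonally dominant. An analysis that uses only bounds on the PJM cannot go beyond $L=1$. Indeed, for $m=1$ one of the choices $\Phi_1(i)=\pm L$ always gives $|\Delta y(i+1)|\ge L|\Delta y(i)|$.

Put $\nu=\kappa-1>0$. For $s\in(0,1)$, let $q=q(s)$ be the unique solution in $(0,\nu)$ of
$$\frac{q^2(1+q)}{\nu-q}=s(1-s). \tag{2}$$
Define
$$L_*(\kappa)=\frac{\kappa-1}{\kappa+1}\Big(1+\frac1{M}\Big),\qquad M=\max_{0<s<1}\,\big(q(s)-s\big). \tag{3}$$
The maximum exists and is positive, because $q$ vanishes at both endpoints and $q\sim\sqrt{\nu s}$ near $0$. It is continuous in $\kappa$. If $q>s$, then (2) gives $q<\nu/2$. Hence $L_*>1$.

For large $\kappa$ we have $q(s)\le q(1/2)=(\kappa/4)^{1/3}+O(1)$, so
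$$L_*(\kappa)=1+(4/\kappa)^{1/3}+O(\kappa^{-2/3}). \tag{4}$$
As $\kappa\to1$, the substitution $q=t\nu$ gives
$$M/\nu\to\max_{0<t<1/2}\frac{t(1-2t)}{1-t}=3-2\sqrt2 .$$
Thus $L_*\to3/2+\sqrt2$.

*Theorem 1:* Let $\kappa>1$ and $L\ge L_*(\kappa)$. For every controller and every $\boldsymbol y(0)$, there is a decoupled plant satisfying Assumptions 1–3 for which $\max_{k\le i}|y_1(k)|$ grows at least exponentially, with $\boldsymbol v=0$. If $L>L_*(\kappa)$, the plant can be taken $C^\infty$.

One may also require the plant to start at rest, meaning $\boldsymbol C(\boldsymbol y(0),\boldsymbol u(-1))=\boldsymbol y(0)$. Then either the same growth occurs or $y_1$ never moves.

*Proof:* See Appendix A.

In particular, for $L>L_*(\kappa)$, no MFAC law tuned from these bounds alone can guarantee set-point tracking.

Both main proofs use the following description of a single channel. A *step* is a triple $(y,u,y^+)$ of start, input and end. Its *length* is $|y^+-y|$ and its *sum* is $y+y^+$.

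A *position* consists of an interval $[\alpha,\beta]$, two reference steps $(\alpha,u_\alpha,\alpha^+)$ and $(\beta,u_\beta,\beta^+)$, and a current output $y$ outside the interval. The reflection $(y,u)\mapsto(-y,-u)$ preserves the assumptions, so we always arrange $y>\beta$. Put
$$\delta=L-1,\quad h=y-\beta,\quad R=\beta-\alpha,\quad G=R+h,\quad D=\beta-\beta^+,\quad D'=\alpha^+-\alpha .$$

The next step is an *advance* if its excess $h'=y^+-y$ is positive. It is a *jump* if its excess $h'=\alpha-y^+$ is positive. In both cases the new interval is $[\alpha,y]$, and the new step becomes the reference step at $y$. The new values of $(h,R,D,D')$ are
$$(h',G,-h',D')\ \text{ after an advance},\qquad (h',G,D',G+h')\ \text{ after a jump}. \tag{5}$$

Write the input as $u=u_\beta-w$. For $w\ge0$, without disturbances or coupling, the two excesses are at most
$$h_+(w)=\delta h-D-w,\qquad h_-(w)=Lh+D-R+\kappa w. \tag{6}$$
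So each unit of braking risks $\kappa$ units of overshoot.

For $s$ with $q>s$, define
$$p=\frac s{q-s},\qquad L_s=\frac{\nu}{\kappa+1}\Big(1+\frac1{q-s}\Big),\qquad \Lambda=h-pR-qD-sD'.$$
Note that $L_*=\min_s L_s$. By (5), the next value of $\Lambda$ after an advance or a jump is, respectively,
$$\Lambda_+(h')=(1+q)h'-pG-sD',\qquad \Lambda_-(h')=(1-s)h'-(p+s)G-qD'.$$

*Lemma 1:* There are $\mu_\pm>0$ with $\mu_++\mu_-<1$ such that, for every real $w$,
$$\mu_+\Lambda_+(h_+(w))+\mu_-\Lambda_-(h_-(w))=\Lambda+\frac{q(\kappa+1)}{\nu}(L-L_s)\,h. \tag{7}$$

*Proof:* Let $t=q/\nu$, $\mu_+=\kappa t/(1+q)$ and $\mu_-=t/(1-s)$. Equation (2) says that $s(1-\mu_+)=q\mu_-$. Hence $p(1-\mu_+-\mu_-)=\mu_->0$, and
$$\mu_+s+\mu_-q=s,\qquad \mu_+p+\mu_-(p+s)=p-t .$$
Also $\kappa h_++h_-=(\kappa\delta+L)h-\nu D-R$. The left side of (7) therefore equals
$$\big[t((\kappa+1)L-\nu)-p\big]h-pR-qD-sD'.$$
Finally, $1+p=t((\kappa+1)L_s-\nu)$. ∎

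## III. CONTROLLER DESIGN WITH ITS STABILITY ANALYSIS

### A. Controller Design

Let $\kappa$ be large and $L<L_*(\kappa)$. The family grows with $L$, so by (4) we may raise $L$ and assume
$$3\le\kappa\delta^3\le5. \tag{8}$$
Put $\rho=\sqrt\delta$ and $d=\rho/400$.

The channels are started one after another. The input $u_j$ is zero until all earlier channels have begun tracking at the end of Stage 4 below. From then on $\xi_j$ lies in a known bounded set, and the steps of channel $j$ are recorded. We drop the index $j$.

For two steps at times $k$ and $i$, put $x=u(i)-u(k)$ and $\Omega_{ki}=2\omega+a\|\xi(i)-\xi(k)\|$. Then
$$\begin{aligned}
y(i+1)-y(k+1)&\le\max(x,\kappa x)+L|y(i)-y(k)|+\Omega_{ki},\\
y(i+1)-y(k+1)&\ge\min(x,\kappa x)-L|y(i)-y(k)|-\Omega_{ki}.
\end{aligned} \tag{9}$$
Let $\Omega$ be a known upper bound for all $\Omega_{ki}$.

Intersecting (9) over the recorded steps gives an interval $P_i(u)$ that contains the output resulting from $u(i)=u$. For a compact interval $J$, call $u$ *$J$-safe* if $P_i(u)\subset J$. Given a target $z(i)\in J$, the *tracking rule* is
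$$u(i)\in\arg\min_{u\ J\text{-safe}}\ \max_{y^+\in P_i(u)}|y^+-z(i)|. \tag{10}$$
The safe inputs form a compact set, so the minimum exists whenever there is one. Call $J$ *certified* if (9), with $\Omega$ in place of $\Omega_{ki}$, provides a $J$-safe input for every current output in $J$.

The first three stages produce a certified interval. They use two kinds of data.

- A *half bracket* of size $S$ consists, up to reflection, of a step from $z_0-S$ to $z_0$ and a step from $b$ to $b^+\le b+\delta^2S$. The points $b$, $b^+$ and the current output must lie within $\rho S$ of $z_0$.
- A *full bracket* of size $S$ is a set of at most four steps whose starts and ends lie, together with the current output, in an interval of length $S$. It must include an upward and a downward step, each of length at least $dS$, and two steps whose sums differ by at least $dS$.

**Stage 1 (braking).** Constants $\tau,H>0$ are fixed in Appendix B. Make one arbitrary step, from $\beta$ to $\alpha$, and reflect so that $\alpha\le\beta$. Next apply an input so large that (9) guarantees $h\ge3R+H$. This step counts as a jump and produces the first position.

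Let $s_0<1/2$ solve $q(s_0)=2$. At the first position take $s=1-s_0$ and $w=G/(4\kappa)$. At each later position replace $s$ by $\max(s_0,s-\tau)$ and apply
$$u=u_\beta-\max\{G/(4\kappa),\,w_s\},\qquad\text{where }\ \Lambda_+(h_+(w_s))=\Lambda_-(h_-(w_s)). \tag{11}$$
The stage continues as long as each step is one of the following:

- an advance longer than $\delta^2$ times the preceding step;
- a jump to a position with $h>2D+\delta G$.

Any other step ends the stage. Appendix B shows that a bracket is then available. If it is full, Stage 2 is skipped.

**Stage 2 (ramps).** Translate the output, and rescale input and output together, so that the half bracket has $z_0=0$ and $S=1$. Let $u_+$ and $u_-$ be the inputs of its first and second steps. Put $w=30\delta^2\rho$.

In pass $\ell=0,1,\dots$, apply the inputs
$$u_--(\ell+t+1)w,\qquad t=0,1,\dots$$
End the stage as soon as a step moves down by at least $\rho$. Otherwise, when $y\le-1$, apply $u_+$ once and begin the next pass.

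**Stage 3 (bisection).** Normalize the full bracket so that $S=1$ and its two distinguished sums are opposite. All its points then lie in $[-1,1]$. Put $r_+=r_-=1$ and $n=\lceil\log_2(48\kappa/d)\rceil$.

The positive side keeps two steps $A$ and $B$. Initially $A$ is the downward step and $B$ is the distinguished step with positive sum. A *bisection* is made when $y\ge r_+$ and this side has had fewer than $n$ bisections. It applies the mean of the inputs of $A$ and $B$, and sets $r_+=y$. The new step replaces $A$ if $y^+\le0$, and replaces $B$ otherwise. The negative side is treated by reflection, with threshold $-r_-$.

At all other times use (10) with
$$J=[-r,r],\qquad r=L\max(r_+,r_-)+3 .$$
The target is $r$ while the positive side is unfinished, and $-r$ afterwards. The stage ends when both sides have had $n$ bisections.

**Stage 4 (enlargement and tracking).** Use (10) with the periodic targets $-r,0,0,r,0$. Wait until three steps have been recorded that start within $r/10$ of $-r$, $0$ and $r$, respectively, and end within $r/10$ of $0$. Then double $r$. Repeat until $J$ contains the known range of the reference. From then on use (10) with $z(i)=y^d(i+1)$.

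### B. Stability Analysis

*Lemma 2:* Suppose that from some time on $J$ is fixed, a $J$-safe input exists at every step, and (10) is used. Then the inputs are bounded and
$$\limsup_{i\to\infty}|y(i+1)-z(i)|\le2(\kappa+1)\omega .$$

*Theorem 2:* There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $L<L_*(\kappa)$. Consider any plant (1) satisfying Assumptions 1–3, any initial output, and any reference with a known bound. The controller above ensures that:

i) $\limsup_{i\to\infty}|y_j(i)-y_j^d(i)|\le2(\kappa+1)\omega$ for each $j$;

ii) $\boldsymbol y(i)$ and $\boldsymbol u(i)$ are bounded.

*Proof:* Lemma 2 and Theorem 2 are proved in Appendix B.

*Corollary 1:* For $\kappa\ge\kappa_0$, one controller keeps the output of every plant in the family bounded if and only if $L<L_*(\kappa)$. For $1<\kappa<\kappa_0$, the critical value of $L$ lies between $L_*(\kappa_0)>1$ and $L_*(\kappa)$.

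This follows from the two theorems, since the family grows with $\kappa$.

*Remark 2:* The value of $\kappa_0$ given by the proof is extremely large, and the controller has a large transient and stores all its data. It establishes what feedback can achieve and is not a practical tuning rule.

## IV. NUMERICAL ILLUSTRATION

Table I evaluates (3). By Theorem 1, each entry is, up to rounding, an upper bound for the critical value. Exactness is not claimed at these gain ratios.

TABLE I Values of $L_*(\kappa)$

| $\kappa$ | $\to1$ | $2$ | $10$ | $10^2$ | $10^3$ | $10^6$ |
|---|---|---|---|---|---|---|
| $L_*$ | 2.91 | 2.76 | 2.08 | 1.43 | 1.18 | 1.016 |

The following heuristic explains (4) and is not used in the proofs. After a jump of size $x_n$, the output drifts outward at speed $\delta x_n$. The previous jump has revealed an input that cancels $x_{n-1}$ of this speed. Stopping the remainder needs braking of $\delta(\delta x_n-x_{n-1})$ per step. That risks a jump of size
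$$x_{n+1}=\kappa\delta^2x_n-\kappa\delta\,x_{n-1}.$$
This recursion has a solution that stays positive exactly when $\kappa\delta^3\ge4$.

## V. CONCLUSION

For first-order non-affine plants with triangular coupling, model-free stabilization requires $L<L_*(\kappa)$. For all sufficiently large gain ratios this condition is also sufficient, and it gives asymptotic tracking in the absence of disturbances. The exact critical value for $1<\kappa<\kappa_0$ is not determined here. Fully coupled plants and higher orders also remain open, although Theorem 1 applies to every family that contains the present one.

## APPENDIX A

*Proof of Theorem 1:* Give the channels $j\ge2$ the dynamics $y_j^+=u_j+\text{const}$. It then suffices to treat $m=1$. We construct a plant of the form
$$C(y,u)=Ly+u+\psi(\zeta),\qquad \zeta=\nu u-2Ly,$$
with $\psi$ nondecreasing and 1-Lipschitz. Every such plant satisfies Assumptions 2 and 3, and reflection preserves this form.

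Fix $s$ with $L_s=L_*$. We define $\psi$ progressively and maintain a position with three properties.

(a) $\psi$ is defined exactly on $[\zeta_\beta,\zeta_\alpha]$, whose endpoints are the arguments of the two reference steps.

(b) All past steps and both reference steps agree with $\psi$. The reference steps need not have been executed.

(c) $\Lambda\ge0$, $D\le R$ and $0\le D'\le G$.

*Initialization.* Choose the first value of $\psi$ so that $y(1)=y(0)+1$, and use this step as both reference steps. Then $(h,R,D,D')=(1,0,-1,1)$, and (c) holds.

For a start at rest, wait until the input first changes. If it never does, the output never moves. Otherwise reflect so that the input increases, and take $\psi$ constant between the two arguments. Use the rest step at $\beta$ and the new step at $\alpha$. The position is $(h,0,0,h)$, and (c) holds again.

*Induction.* Suppose that the controller applies $u_\beta-w$. Put $w_0=-2Lh/\nu$. The new argument is $\zeta=\zeta_\beta-\nu(w-w_0)$.

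Suppose first that $w\ge w_0$. Extending $\psi$ down to $\zeta$ with slope $0$ gives the output $y+h_+(w)$. Extending it with slope $1$ gives $\alpha-h_-(w)$. By (7), at least one of $\Lambda_\pm(h_\pm(w))$ is nonnegative, and we choose that extension. Its excess is at least $pG/(1+q)>0$. By (5), properties (a)–(c) persist.

Suppose next that $w<w_0$. At $w_0$ the two candidate outputs coincide, and their value is $\beta-D+Lh-w_0>\alpha$. Thus $h_-(w_0)<0$ and $\Lambda_-(h_-(w_0))<0$. Identity (7) gives $\Lambda_+(h_+(w_0))>0$, so $h_+(w_0)\ge pG/(1+q)$. Take
$$(y,\ u_\beta-w_0,\ y+h_+(w_0))$$
as the new reference step at $y$.

If $\zeta>\zeta_\alpha$, extend $\psi$ by a constant up to $\zeta$, and raise both $u_\alpha$ and $\alpha^+$ by $e=(\zeta-\zeta_\alpha)/\nu$. Otherwise put $e=0$. In either case $e\le w_0-w$. Since $\psi$ is nondecreasing, the actual excess is at least $h_+(w_0)+w_0-w$. The new value of $\Lambda$ is therefore at least
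$$\Lambda_+(h_+(w_0))+(w_0-w)-se>0 .$$
The new $D$ is negative, and $D'$ grows by less than $G$ does. So (a)–(c) persist.

The number $G$ is the diameter of the set of outputs so far. Each step multiplies it by at least $1+p/(1+q)$, which proves exponential growth. Finally, extend $\psi$ by continuity and by constants to all of $\mathbb R$.

*Smoothness.* Let $L>L_*(\kappa)$. By continuity, there are $L'<L$ and $\eta>0$ with $L'\ge L_*((\kappa-\eta)/(1+\eta))$. After rescaling the input, the construction gives a plant with output slopes in $[-L',L']$ and input slopes in $[1+\eta,\kappa-\eta]$.

The distinct visited points $(y(i),u(i))$ are uniformly separated, because the excesses are bounded below. Mollify the plant, which preserves its slope bounds. Then restore its values at the visited points with disjoint smooth bumps of fixed radius. For a fine enough mollification, the bumps have slopes below $\min(\eta,L-L')$. The resulting smooth plant belongs to the family and has the same trajectory. ∎

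## APPENDIX B

*Proof of Lemma 2:* The outputs stay in $J$, so (9) with a fixed $k$ gives a known bound on the inputs.

Suppose that the error bound fails. Choose times $i_n$ along which $y(i_n)$ and $\xi(i_n)$ converge, $y(i_n+1)\to\bar y$ and $z(i_n)\to\bar z$, with $|\bar z-\bar y|>2(\kappa+1)\omega$. By reflection assume $\bar z>\bar y$. Choose $x>2\omega$ with $\kappa x+2\omega<\bar z-\bar y$.

At time $i_{n+1}$, the input $u(i_n)+x$ has its prediction interval inside
$$[\bar y+x-2\omega-o(1),\ \bar y+\kappa x+2\omega+o(1)].$$
For large $n$ this lies in $(\bar y,\bar z)\subset J$, so the input is safe. By (10), the actual error is at most $\bar z-\bar y-(x-2\omega)+o(1)$. This contradicts the choice of the times. ∎

*Proof of Theorem 2:* By (8), taking $\kappa_0$ large makes $\delta$ smaller than any prescribed absolute constant. We call $\Omega$ *negligible* at scale $S$ if $\Omega\le\varepsilon S$, where $\varepsilon=\varepsilon(L,\kappa)>0$ is small enough for the finitely many estimates below. For now, assume that $\Omega$ is negligible at scale $H$.

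**1) Stage 1 ends within $N=N(L,\kappa)$ steps.**

On $[s_0,1-s_0]$ we have $q\ge2$, and hence $0<p\le s$. Equation (2) gives $s_0\le13/\kappa$. Every position has $G\ge H$, and by (5) it is of one of two types:
$$\text{after an advance: } D=-h,\ \ 0\le D'\le R;\qquad \text{after a jump: } 0\le D\le R,\ \ D'=G.$$
For these two types, $\Lambda\le0$ implies, respectively,
$$h\le\tfrac23sR,\qquad\qquad h\le qD+2sG. \tag{12}$$

We show inductively that $\Lambda\le0$ at every position after the first, and that the applied $w$ satisfies
$$\Lambda_\pm(h_\pm(w))\le-cG \tag{13}$$
for a constant $c=c(L,\kappa)>0$.

First consider $w=G/(4\kappa)$. After a jump, $h_-\le(L+1/4)G\le3G/2$, so $\Lambda_-(h_-)\le-G/2$. After an advance with $\Lambda\le0$, (12) gives $h_-=\delta h-R+G/4<0$, so $\Lambda_-(h_-)\le-s_0G$. At the first position $q=2$ and $p\ge1/2$, so also $\Lambda_+(h_+)\le3\delta G-G/2$. This proves (13) at the first position.

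Now take a later position with $\Lambda\le0$. Since $L_s\ge L_*>L$, Lemma 1 bounds the common value of $\Lambda_\pm(h_\pm(w_s))$ by $\Lambda-\sigma h$, where $\sigma=2(L_*-L)$. We also have $\Lambda\le(1+q)h-pR$. Thus either $h\ge pR/(2+2q)$ or $\Lambda\le-pR/2$. In both cases $\Lambda-\sigma h\le-cG$, for a small $c$ that is uniform in $s\in[s_0,1-s_0]$.

The function $\Lambda_+(h_+(w))$ decreases in $w$, and $\Lambda_-(h_-(w))$ has been bounded at both candidates in (11). Hence (13) holds.

By (9), the actual excess is at most $h_\pm(w)+\Omega$. If the stage continues, the next position therefore has $\Lambda\le-cG/2$ for the current $s$. The formulas for $\Lambda_\pm$ then bound its excess by a constant times $G$. Its values of $R$, $|D|$ and $D'$ obey a bound of the same form. Since $p$ and $q$ are uniformly continuous in $s$, there is $\tau(L,\kappa)>0$ such that lowering $s$ by at most $\tau$ keeps $\Lambda\le0$. This completes the induction.

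After at most $\lceil1/\tau\rceil$ updates we have $s=s_0$. A position reached by a jump would then have $h\le2D+26G/\kappa\le2D+\delta G$, which ends the stage. A position reached by an advance has $h\le9R/\kappa$. A further advance has excess at most
$$Lh-G/(4\kappa)+\Omega\le h-R/(8\kappa).$$
Since $R$ does not decrease, at most 72 further advances are possible. This proves the claim.

Apart from the initial step and the last one, every step of the stage has length at least $\delta^{2N}H$. We now fix $H$ so large that $\Omega$ is negligible at scale $\rho\delta^{2N}H$. All brackets below have at least this size.

**2) Stage 1 ends with a bracket.**

We need two facts.

(F1) *After a jump of length $G$ that does not end the stage, two recorded steps have sums differing by at least $2G/5$.*

In the resulting position, the step that ended at $\alpha$ has sum at most $\alpha+\beta$. The jump has sum $\alpha+\beta+h$, and the step from $\beta$ has sum $\alpha+\beta+R-D$. Since $D<h/2$, we have $G=(R-D)+D+h\le\frac52\max(h,R-D)$. This proves (F1).

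(F2) *Let $\alpha=x_0<x_1<\dots<x_k$ be a jump followed by advances, with lengths $g_l=x_l-x_{l-1}$. Then $g_{l'}\le g_l+\delta(x_{l'-1}-x_{l-1})$ for $l'\ge l$.*

Indeed, (6) and $w\ge\Omega$ give $g_{l+1}\le Lg_l$, and we sum these inequalities.

Suppose that the last step is a jump. Its position satisfies $h\le2D+\delta G$. If $D\le\rho G/4$, then $h+D\le\rho G$, so the jump and the step from $\beta$ form a half bracket of size $G$. If $D>\rho G/4$, apply (F1) to the step from $\beta$, which was an earlier jump of length $D$. This gives a full bracket of size $G$.

Otherwise use the notation of (F2) for the most recent jump. The last step starts at $b=x_k$ and ends at $b^+\in[\alpha,b+\delta^2g_k]$. Put $E=b-b^+$. If $E\le\rho g_k$, the last two steps form a half bracket of size $g_k$.

Assume that $E>\rho g_k$. Let $l\ge1$ be the least index with $x_l>b-2E$. Then $l=1$ or $x_{l-1}\le b-2E$, and in both cases $x_{l-1}\le b^+$. There are three possibilities.

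- If $g_l\ge2E/\rho$, step $l$ and the last step form a half bracket of size $g_l$.
- If $g_l\le\rho E/2$, choose $l'\ge l$ with $b^+\in[x_{l'-1},x_{l'}]$. By (F2), $g_{l'}\le\rho E/2+3\delta E\le\rho E$. The last step and step $l'$ form a reflected half bracket of size $E$.
- In the remaining case, $[x_{l-1},b]$ has length $S\le g_l+2E$, so $g_l\ge\rho S/5$ and $E\ge\rho S/4$. If $l>1$, the sums of step $l$ and of the last step differ by at least $E$. If $l=1$, (F1) gives two steps in this interval whose sums differ by at least $2g_1/5$. Either way there is a full bracket of size $S$.

**3) Stage 2 ends with a full bracket.**

Each pass starts with $|y|\le2\rho$. For the first pass this holds by definition. Before a later pass, $u_+$ is applied at a point of $(-1-\rho,-1]$, and (9) gives $|y^+|\le L\rho+\Omega$.

Let $y_t$ be the outputs of a pass, and put $g_t=y_{t+1}-y_t$. Comparison with the step from $b$ gives
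$$y_{t+1}-b\le L|y_t-b|+2\delta^2-(\ell+t+1)w. \tag{14}$$
Hence $g_0\le7\rho$. Comparison with the preceding step gives $g_t\le L|g_{t-1}|$ for $t\ge1$.

Until the stage ends, all downward steps are shorter than $\rho$. Every run of upward steps therefore starts with a step of length at most $7\rho$. Summing as in (F2), we get $g_t\le7\rho+\delta(1+\rho)\le8\rho$ whenever $y_t<b$.

Put $X_t=\max(y_t-b,0)+2\delta$. The last estimate and (14) give
$$X_0\le9\rho,\qquad X_{t+1}\le\max\{9\rho,\ LX_t-(t+1)w\}.$$
For $t\le1/\delta$ this yields $X_t\le9\rho L^t<30\rho$. For $t+1\ge1/\delta$ we have $(t+1)w\ge30\delta\rho$, so the bound $30\rho$ persists. Thus all outputs before the final one lie in $[-1-\rho,31\rho]$.

If the stage never ended, $\ell+t$ would be unbounded, and (14) would force a downward step longer than $\rho$. So the stage ends, with a downward step of length $E\ge\rho$.

To bound $E$, compare this step with one whose input is larger by $w$. For $t\ge1$ use the preceding step. For $t=0$ use the first step of the previous pass, or the step from $b$ if $\ell=0$. By (8) and (9),
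$$E\le3+\kappa w\le3+150/\rho .$$

The last step and the two steps of the half bracket lie in an interval of length $S=E+2$. They include an upward step of length $1$ and a downward step of length $E$. The sums of the two half-bracket steps differ by at least $1-2\rho\ge1/2$. All three numbers are at least $dS$, so we have a full bracket.

**4) Stage 3 ends with a certified interval.**

Let $I$ be the smallest interval containing the inputs of the full bracket. By (9), its length is at most $3$. Comparison with its two extreme inputs gives
$$|y^+|\le L|y|+3\qquad\text{for }u\in I. \tag{15}$$

A bisection at $|y|\le r$ therefore ends inside the updated $J$, and it replaces $r$ by at most $Lr+3$. There are at most $2n$ bisections, and $n=O(\log(1/\delta))$ by (8). Hence
$$\delta r\le\delta L^{2n+1}(6n+4)=O(\delta\log(1/\delta))\le d/8. \tag{16}$$

On the positive side, the steps $A$ and $B$ start at or below $r_+$ and satisfy
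$$y_A^+-Ly_A\le-d/4,\qquad y_B^++Ly_B\ge d/4 .$$
These inequalities hold initially because $\delta\le d/4$. Each replacement preserves them because it starts at $y\ge1$.

After $n$ bisections, $\kappa|u_A-u_B|\le d/16$. For $r_+\le y\le r$ and the input $u_A$, apply the upper bound in (9) with $A$ and the lower bound with $B$. Together with (16) they give
$$|y^+|\le Ly-d/8\le y. \tag{17}$$
The negative side is symmetric.

By (15) and (17), a $J$-safe input exists at every step that is not a bisection. So the output stays in the current $J$. If bisections ceased before the stage ended, Lemma 2 would bring the output within distance $1$ of its target, since $2\omega\le\Omega$ is negligible. That would trigger another bisection. The stage therefore ends, and (15) and (17) certify its final interval.

**5) Stage 4 and the remaining channels.**

By Lemma 2, the three required steps are recorded in finite time. Every $y\in[-2r,2r]$ is within $1.1r$ of the start of one of them. The input of that step gives
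$$|y^+|\le0.1r+1.1Lr+\Omega\le2r .$$
So the doubled interval is certified. After finitely many doublings it contains the range of the reference. Lemma 2 then gives i) and ii) for this channel.

From that time on, the input and output of the channel lie in known bounded sets, so the next channel can start. It has waited only a finite time, and Stage 1 allows any initial output. Induction over $j=1,\dots,m$ completes the proof. ∎
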